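# A SHORT PROOF OF POLYAK'S LOCAL ESTIMATES FOR THE MINIMAX MULTIPLIER METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** R. A. Polyak's theorem on the exponential Lagrangian of a discrete minimax problem is proved by comparing two values of that Lagrangian. The hypotheses are the original ones: $C^2$ functions, linear independence, strict complementarity, and the second-order sufficient condition. Up to a constant factor and a controlled error, a change of the multipliers translates the Lagrangian, and the length of the translation gives the rate of convergence. Neither the implicit function theorem nor an error bound for the Kuhn–Tucker system is needed.

One clause of the printed theorem asserts strong convexity on a neighborhood independent of the scaling parameter $k$. It is proved for convex functions and shown to be false in general. Without convexity it is proved on a ball of radius proportional to $1/k$, and this order cannot be improved. All other assertions are proved as printed.

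**Key words.** discrete minimax, exponential Lagrangian, multiplier method, quadratic growth, rate of convergence

**AMS subject classifications.** 90C47, 90C30

**1. Introduction.** The maximum of smooth functions $f_1,\dots,f_m$ is usually not smooth at its minimizer. It can nevertheless be minimized by smooth methods, if one alternates the minimization of

$$A(x,u,k)=k^{-1}\sum_{i=1}^m u_i e^{kf_i(x)}$$

in $x$ with a multiplicative update of the weights $u$. The local theory of this method rests on Theorem 1 of Polyak [11]. Under the standard second-order conditions at $(x^*,u^*)$, for large $k$ and $u$ near $u^*$, it bounds the primal and dual errors after one step by $ck^{-1}\|u-u^*\|$, with $c$ independent of $k$. Estimates of this kind for quadratic penalties go back to [1], [10]. For exponential multiplier methods see also [2], [9], [15].

The proof in [11] takes $1/k$ as a variable and extends the multipliers of the inactive functions smoothly to $1/k=0$. It then shows that a primal-dual system has a nonsingular Jacobian, applies the implicit function theorem, and estimates the derivative of the implicit function. Related analyses of the primal-dual system appear in [2], [7], [12], [13].

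A more recent approach, developed for quadratic augmented Lagrangians under weaker hypotheses, first establishes that the subproblems have nearby solutions. It then derives the rate from an error bound for the Kuhn–Tucker system (see [5], [6], [8]).

Our purpose is to avoid the coupled system altogether. Replacing $u^*$ by $u$ adds the constant $k^{-1}\ln(u_i/u_i^*)$ to each active function. By linear independence, these constants can be equalized to first order by translating $x$ through a vector $y$ of length $O(k^{-1}\|u-u^*\|)$. We compare the minimum of $A$ over a fixed ball with its value at $x^*+y$. This one inequality gives the primal estimate, with no preliminary convergence argument and no reference to the new multipliers. The dual estimate then follows from linear independence alone.

The ingredients have well-known sources. The interpretation of multipliers as shifts is due to Powell [14]. Combining quadratic growth with a well-chosen comparison point is standard in perturbation analysis [3, Chap. 4]. Proposition 1 below is the Finsler–Debreu lemma [4] together with monotonicity in the parameter, which is used in the same way in [8, Prop. 3.3]. What appears to be new is the use of the translation to obtain the estimates of [11] uniformly in $k$. None of the cited results is assumed in the proofs.

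One correction to [11] is unavoidable. For nonconvex $f_i$ there may be no neighborhood of $x^*$ on which $A(\cdot,u^*,k)$ is convex for all large $k$. In that case we prove strong convexity on a ball of radius proportional to $1/k$ that contains the minimizer. The conclusion drawn from convexity in [11], minimality on a fixed neighborhood, remains true and is proved here.

**2. Exponential Lagrangian of the minimax problem.** Let $f_i:R^n\to R$, $i=\overline{1,m}$, be of class $C^2$. The problem is

$$\min_{x\in R^n}F(x),\qquad F(x)=\max_{1\le i\le m}f_i(x). \tag{1}$$

Gradients are row vectors, and $S_m=\{u\in R^m: u\ge0,\ \sum u_i=1\}$. Fix a point $x^*$ and put $F^*=F(x^*)$ and $g_i=f_i'(x^*)$. Number the functions so that $f_i(x^*)=F^*$ exactly for $i\le r$.

Our hypotheses are conditions (3)–(5) of [11]. The first is that some $u^*\in S_m$ satisfies the Kuhn–Tucker relations

$$\sum_{i=1}^r u_i^*g_i=0,\qquad u_i^*=0\quad(i>r). \tag{2}$$

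The second is regularity:

$$(g_1,-1),\dots,(g_r,-1)\ \text{are linearly independent},\qquad u_i^*>0\quad(i\le r). \tag{3}$$

The third concerns the matrix $L''=\sum u_i^*f_i''(x^*)$:

$$(L''\xi,\xi)>0\quad\text{whenever }\xi\ne0\text{ and }g_1\xi=\dots=g_r\xi=0. \tag{4}$$

We write $S(x^*,\rho)$ for the closed ball of radius $\rho$ about $x^*$, and $S(u^*,\varepsilon)=\{u\in S_m:\|u-u^*\|\le\varepsilon\}$. With the notation

$$H(x,w,k)=\sum_{i=1}^m w_i\bigl(f_i''(x)+kf_i'(x)^Tf_i'(x)\bigr)$$

the Hessian of $A$ is

$$A''_{xx}(x,u,k)=H(x,w,k),\qquad w_i=u_ie^{kf_i(x)}. \tag{5}$$

The following proposition contains our only use of (4).

PROPOSITION 1. *Under conditions* (2)–(4) *there are $K\ge1$, $\gamma>0$, and $\rho>0$ such that for $k\ge K$ and $x\in S(x^*,2\rho)$*

$$H(x,w,k)\succeq\gamma I\qquad\text{if } w\ge0,\ \|w-u^*\|\le\rho, \tag{6}$$

$$k^{-1}\ln\sum_{i=1}^r u_i^*e^{kf_i(x)}\ge F^*+\gamma\|x-x^*\|^2. \tag{7}$$

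*Proof.* Both left sides are nondecreasing in $k$, the second by the power mean inequality. It therefore suffices to treat one value $k=K$.

The unit vectors $\xi$ with

$$(H(x^*,u^*,k)\xi,\xi)=(L''\xi,\xi)+k\sum_{i=1}^ru_i^*(g_i\xi)^2\le0$$

form compact sets that decrease as $k$ grows. By (4) and the positivity of $u_1^*,\dots,u_r^*$, these sets have no common point. Hence one of them is empty, that is, $H(x^*,u^*,K)$ is positive definite for some $K\ge 1$. Continuity gives (6).

For $k=K$, by (2), the left side of (7) has value $F^*$, gradient $0$, and Hessian $H(x^*,u^*,K)$ at $x^*$. Taylor's formula gives (7), after $\gamma$ and $\rho$ are decreased if necessary. □

THEOREM 1. *Let $f_i\in C^2$ and let* (2)–(4) *hold. There are positive constants $\varepsilon,k_0,c,a$ and a ball $V=S(x^*,\rho)$, all independent of $k$ and $u$, with the following properties for every $k\ge k_0$ and $u\in S(u^*,\varepsilon)$.*

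(i) *The function $A(\cdot,u,k)$ has a unique minimizer $\hat x$ on $V$. It lies in $\operatorname{int}V$, and $A'_x(\hat x,u,k)=0$.*

(ii) *The function $A(\cdot,u,k)$ is strongly convex on the ball $V_k=S(x^*,a/k)\subset V$, and $\hat x\in\operatorname{int}V_k$.*

(iii) *The point $\hat x$ and the multipliers $\hat u_i=u_ie^{kf_i(\hat x)}\big/\sum_j u_je^{kf_j(\hat x)}$, $i=\overline{1,m}$, satisfy*

$$\|\hat x-x^*\|\le ck^{-1}\|u-u^*\|,\qquad\|\hat u-u^*\|\le ck^{-1}\|u-u^*\|. \tag{8}$$

(iv) *If all $f_i$ are convex, then $A(\cdot,u,k)$ is strongly convex on the whole of $V$, and $\hat x$ is its unique minimizer on $R^n$.*

*Proof.* Subtracting $F^*$ from every $f_i$ multiplies $A(\cdot,u,k)$ by a positive number and does not change $\hat u$. We may thus assume $F^*=0$, and also $x^*=0$. Take $K,\gamma,\rho$ from Proposition 1. Decrease $\rho$ so that, for some $\sigma>0$, we have $f_i\le-\sigma$ on $V=S(0,\rho)$ for all $i>r$.

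Fix $0<\delta\le\frac12\min_{i\le r}u_i^*$. In the proof of (8), $u$ may be any point of $S_m$ with

$$u_i\ge\delta,\qquad i=\overline{1,r}. \tag{9}$$

This covers $S(u^*,\varepsilon)$ for every $\varepsilon\le\delta$. Put

$$h=k^{-1}\|u-u^*\|,$$

so that $kh\le2$. The constants in $O(\cdot)$ depend only on the problem and the numbers already fixed. In particular, they do not depend on $k\ge K$, $u$, or $x\in V$.

For $i>r$ we have $u_i\le kh$. Since $k^2e^{-k\sigma}$ is bounded, the inactive part $R(x)=\sum_{i>r}u_ie^{kf_i(x)}$ satisfies

$$R(x)=O(h),\qquad R'(x)=O(h),\qquad x\in V. \tag{10}$$

*The primal estimate.* Consider the linear system

$$g_iy-\tau=k^{-1}\ln(u_i^*/u_i),\qquad i=\overline{1,r}. \tag{11}$$

Its matrix is fixed and has full row rank by (3), and its right side is $O(h)$ by (9). So it has a solution $(y,\tau)\in R^n\times R$ with $\|y\|+|\tau|=O(h)$. Choose $k_0\ge K$ so large that $y\in V$ whenever $k\ge k_0$.

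Because $f_i'$ is Lipschitz on $S(0,2\rho)$, the mean value theorem gives

$$f_i(x)=f_i(x-y)+g_iy+O\bigl(h(h+\|x-y\|)\bigr),\qquad x\in V.$$

Equation (11) says that $u_ie^{kg_iy}=e^{k\tau}u_i^*$ for $i\le r$. Hence, for $x\in V$,

$$kA(x,u,k)=e^{k\tau+O(kh(h+\|x-y\|))}\sum_{i=1}^ru_i^*e^{kf_i(x-y)}+R(x). \tag{12}$$

Let $\hat x$ be any minimizer of $A(\cdot,u,k)$ on the compact set $V$, and put $z=\hat x-y$ and $d=h(h+\|z\|)$. The sum in (12) equals $1$ at $x=y$, and by (7) it is at least $e^{k\gamma\|z\|^2}$ at $x=\hat x$. Moreover, $R(y)-R(\hat x)=O(d)$ by (10), and $k\tau=O(1)$. Dividing the inequality $kA(\hat x,u,k)\le kA(y,u,k)$ by $e^{k\tau}$, we obtain, for a constant $C$,

$$e^{k\gamma\|z\|^2-Ckd}\le e^{Ckd}+Ckd\le e^{2Ckd}.$$

On taking logarithms the factor $k$ cancels, leaving

$$\gamma\|z\|^2\le3Ch(h+\|z\|).$$

Thus $\|z\|\le\max\{1,6C/\gamma\}\,h$, and $\hat x=y+z=O(h)$. Since $h\le 2/k$, we can enlarge $k_0$ so that $\hat x\in\operatorname{int}V$. Then $A'_x(\hat x,u,k)=0$.

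*The dual estimate.* The denominator of $\hat u_i$ is at least $\delta e^{kf_1(\hat x)}$, and $kf_1(\hat x)=O(kh)=O(1)$. So (10) gives $\hat u_i=O(h)$ for $i>r$. Stationarity of $\hat x$ and (2) give

$$\sum_{i=1}^m\hat u_i\,(f_i'(\hat x),-1)=(0,-1)=\sum_{i=1}^ru_i^*\,(g_i,-1).$$

As $f_i'(\hat x)=g_i+O(h)$, it follows that $\sum_{i\le r}(\hat u_i-u_i^*)(g_i,-1)=O(h)$. By (3), $\hat u-u^*=O(h)$. This proves (8) for every minimizer on $V$, with a constant $c$ that is now fixed.

*Convexity and uniqueness.* Let $0<a\le\rho$, $0<\varepsilon\le\delta$, $u\in S(u^*,\varepsilon)$, and $\|x\|\le a/k$. The weights in (5) satisfy $w_i=u_ie^{O(a)}$ for $i\le r$ and $0\le w_i\le\varepsilon$ for $i>r$. Therefore $\|w-u^*\|=O(a+\varepsilon)$.

Choose $a$, and then $\varepsilon<a/c$, so small that this bound is at most $\rho$. By (5) and (6), $A''_{xx}\succeq\gamma I$ on $V_k$. By (8), every minimizer on $V$ lies in $\operatorname{int}V_k$, so there is only one. This proves (i)–(iii).

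Finally, let the $f_i$ be convex. Then every term of $H$ is positive semidefinite, so on $V$

$$A''_{xx}(x,u,k)\succeq\theta H(x,u^*,k)\succeq\theta\gamma I,\qquad \theta=\min_{i\le r,\ x\in V}u_ie^{kf_i(x)}>0.$$

The function $A(\cdot,u,k)$ is now convex on $R^n$, so its strict local minimizer $\hat x$ is its only global minimizer. This proves (iv). □

Theorem 1 of [11] states (ii) with a fixed neighborhood in place of $V_k$. For convex functions this is contained in (iv). It also holds for $k$ in any bounded interval $[k_0,k_1]$: take the neighborhood $V_{k_1}$ and decrease $\varepsilon$ until $c\varepsilon/k_0<a/k_1$. The following example shows that it can fail when all large $k$ are admitted.

*Example.* Let $n=m=2$ and

$$f_1(x)=x_1+3x_2^2,\qquad f_2(x)=-x_1-x_2^2.$$

Then $F(x)=x_2^2+|x_1+2x_2^2|$ has compact level sets and the unique minimizer $x^*=0$. Here $g_1=(1,0)=-g_2$, $u^*=(\frac12,\frac12)$, and $L''=\operatorname{diag}(0,2)$, so (2)–(4) hold. However,

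$$\frac{\partial^2A}{\partial x_2^2}\bigl((-1/k,0),u^*,k\bigr)=3e^{-1}-e<0\qquad\text{for every }k>0.$$

Thus $A(\cdot,u^*,k)$ is not convex on $S(x^*,1/k)$. No fixed neighborhood serves for all large $k$, and the order of the radius in (ii) is the best possible.

**3. Multiplier method.** Smallness of $\|u-u^*\|$ was used only for convexity and uniqueness. The estimates (8) required just (9), so the method can be started from any positive multipliers, for instance $u^0=(1/m,\dots,1/m)$. With the ball $V$ of Theorem 1, its iterations are

$$x^{s+1}\in\operatorname*{Argmin}_{x\in V}A(x,u^s,k),\qquad u_i^{s+1}=\frac{u_i^se^{kf_i(x^{s+1})}}{\sum_ju_j^se^{kf_j(x^{s+1})}},\quad i=\overline{1,m}. \tag{13}$$

COROLLARY. *Let the hypotheses of Theorem* 1 *hold, and let $u^0\in S_m$ have $u_i^0>0$ for $i\le r$. There are $c$ and $k_0>c$, depending on $u^0$, such that for every $k\ge k_0$ the iterates* (13) *satisfy*

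$$\max\{\|x^s-x^*\|,\ \|u^s-u^*\|\}\le(c/k)^s\,\|u^0-u^*\|,\qquad s\ge1.$$

*If all $f_i$ are convex, $V$ may be replaced by $R^n$ in* (13).

*Proof.* Put $\delta=\min_{i\le r}\min\{u_i^0,u_i^*/2\}$, and take the corresponding $c$ and $k_0$ from the proof of (8). Enlarge $k_0$ so that $2c/k_0\le\delta$. If $u^s$ satisfies (9), then (8) gives $\|u^{s+1}-u^*\|\le\delta$, so $u^{s+1}$ satisfies (9) too. Hence (8) applies at every step, and the estimate follows by induction.

All minimizers on $V$ are interior points. For convex $f_i$ they therefore coincide with the minimizers on $R^n$. □
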